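\documentclass[12pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\source}{\mathsf{source}}
\newcommand{\target}{\mathsf{target}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\lev}{\mathsf{level}}
\newcommand{\SP}{\mathsf{SP}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Finite-Memory Determinacy Does Not Imply Chromatic Finite-Memory Determinacy in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much of the theory of finite-memory determinacy is developed for \emph{chromatic} memory, which reads the colors of edges rather than the edges themselves. In deterministic games on finite graphs, this restriction affects only the number of states. Le Roux showed that a finite-memory winning strategy can always be made chromatic, and Kozachinskiy showed that $q$ states on $n$ nodes become at most $(q+1)^n$ states. Kozachinskiy asked for an extension to stochastic games.

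We show that in stochastic games even finiteness is lost. We construct a prefix-independent Borel winning condition over three colors with two properties. First, in every finite turn-based stochastic game, both players have pure optimal strategies, with 2 and 3 states of general memory, respectively. Second, in one Markov decision process with 8 nodes the value is 1, but every chromatic finite-memory strategy wins with probability 0, even if it randomizes its moves and its memory updates.

We also determine when a bound in terms of $q$ and $n$ survives for $\omega$-regular conditions. In Markov decision processes, a pure optimal $q$-state strategy can be replaced by a randomized chromatic one with $(2q+1)^n$ states, and $q^{n-3}$ states may be necessary. No bound in terms of $q$ and $n$ exists if there is an opponent, or if the chromatic strategy has to be pure.
\end{abstract}

\section{Introduction}

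This paper is about two-player, turn-based, stochastic games of infinite duration. Such a game takes place on a finite graph with colored edges, called an arena. Each node belongs to Player 0 or to Player 1. The owner of the current node selects an action, which is a probability distribution on outgoing edges, and the play moves along a random edge drawn from it. A winning condition is a set $W$ of infinite sequences of colors. Player 0 maximizes the probability that the colors of the play form a sequence from $W$, and Player 1 minimizes it. Two special cases are deterministic games, where every action consists of one edge, and Markov decision processes (MDPs), where Player 1 is absent.

A central problem is to understand which winning conditions admit optimal strategies with finite memory in all arenas. The memory of such a strategy is a finite automaton that reads the edges of the play. The next move depends on the current node and on the current state of the automaton. These are the strategies that can be implemented as finite controllers.

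\subsection{Chromatic strategies}

A memory is \emph{chromatic} if it reads only the colors of edges. The strategy still sees the current node when it makes a move. Chromatic memory is convenient because the same automaton makes sense in every arena. The characterizations of arena-independent finite-memory determinacy are stated for it, both in deterministic games~\cite{BLORV} and in stochastic games~\cite{BORV}.

Since the winning condition also depends only on colors, one may expect that little is lost by this restriction. For finite deterministic arenas this is a theorem. Le Roux~\cite{LeRoux} proved that a player who wins with finite memory also wins with finite chromatic memory. Kozachinskiy~\cite{Koz1} proved that in an $n$-node arena, $q$ states of general memory can be replaced by $(q+1)^n$ states of chromatic memory, and that $q^{n-3}$ states may be necessary. Thus a winning condition is finite-memory determined in deterministic games if and only if it is chromatic finite-memory determined. The extension to stochastic games is posed as an open problem in~\cite[Section 1.4]{Koz1}.

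This problem has two forms. One can ask for a conversion within each single arena. One can also ask only for the equivalence of the two notions of determinacy. The second form is much harder to refute. A counterexample has to defeat all chromatic automata in some arena, while never requiring infinite general memory in any arena.

\subsection{Example}\label{sub:example}

Consider the MDP $\mathcal{E}$ in Table~\ref{tab:E}. Its colors are $a,0,1$, and the only choice is at the node $w$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|l}
node & color & successors and their probabilities\\ \hline
$u$ & $0$ & $h_1$ $(1/2)$, \ $\ell_1$ $(1/2)$\\ \hline
$h_1$ & $a$ & $h_1$ $(1/2)$, \ $x$ $(1/2)$\\
$x$ & $1$ & $\ell_2$\\
$\ell_2$ & $a$ & $\ell_2$ $(1/4)$, \ $w$ $(3/4)$\\ \hline
$\ell_1$ & $a$ & $\ell_1$ $(1/4)$, \ $y$ $(3/4)$\\
$y$ & $1$ & $h_2$\\
$h_2$ & $a$ & $h_2$ $(1/2)$, \ $w$ $(1/2)$\\ \hline
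$w$ & $0$ or $1$, chosen by Player 0 & $u$
\end{tabular}
\caption{The MDP $\mathcal{E}$.}\label{tab:E}
\end{table}

A trip from $u$ back to $u$ is colored $0\,a^{k-1}1\,a^{l-1}b$, where $k,l\ge 2$ are random and $b$ is chosen by Player 0. Call a length \emph{heavy} if it equals $j$ with probability $2^{1-j}$, and \emph{light} if it equals $j$ with probability $3\cdot 4^{1-j}$. On the route through $x$, the length $k$ is heavy and $l$ is light. On the route through $y$ it is the other way around.

Suppose that Player 0 pays about $2^k$ if $b=1$ and about $2^l$ if $b=0$, and wins if the average payment stays finite. As in the St.~Petersburg paradox, paying for a heavy length has infinite expectation. With one bit of general memory, Player 0 remembers the route and always pays for the light length. A chromatic memory does not see the route. It has to choose $b=0$ when $k$ is far larger than $l$, and $b=1$ when $l$ is far larger than $k$. No finite automaton can make this comparison, even a probabilistic one.

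The main work of this paper is to turn this idea into a winning condition for which a constant amount of general memory is enough in \emph{all} arenas, for both players.

\subsection{Our contribution}

Our main result refutes the second form of the problem, and hence also the first. We define a prefix-independent Borel condition $\SP\subseteq\{a,0,1\}^\omega$ and prove the following.
\begin{itemize}
\item In every finite stochastic arena, Player 0 has a pure optimal strategy with 2 states of general memory, and Player 1 has one with 3 states.
\item In $\mathcal{E}$, Player 0 can win with probability 1, but every chromatic finite-memory strategy wins with probability 0. This includes randomized strategies.
\end{itemize}
So in stochastic games, conditions with constant general memory for both players need not be chromatic finite-memory determined. This remains so if the chromatic memory may depend on the arena, if only MDPs are considered, and if only $\varepsilon$-optimality is required. In particular, the characterization in~\cite{BORV} cannot be transferred to general memory by converting strategies. The number 2 is the least possible, because a one-state memory is chromatic.

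We then turn to $\omega$-regular conditions. For them, a deterministic parity automaton is a sufficient chromatic memory (see, e.g.,~\cite{BORV}), but its size depends on the condition. We ask whether a pure optimal $q$-state strategy in an $n$-node arena can be made chromatic with a number of states that depends only on $q$ and $n$, as in~\cite{Koz1}. The answer is as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & pure chromatic & randomized chromatic\\ \hline
MDPs & no bound & between $q^{n-3}$ and $(2q+1)^n$\\
two-player stochastic games & no bound & no bound
\end{tabular}
\end{center}

\subsection{Other related works and open problems}

Kopczy\'nski~\cite{Kop} asked whether the general and the chromatic memory requirements of a winning condition always coincide. Casares~\cite{Cas} separated them for Muller conditions, and Casares, Colcombet and Lehtinen~\cite{CCL} obtained a gap that is exponential in the number of colors.

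The closest result to ours is due to Kozachinskiy~\cite{Koz2}. His condition needs 2 states of general memory for Player 0 in finite deterministic arenas, while its chromatic memory is not bounded by a constant. There the chromatic memory grows with the arena, and by~\cite{LeRoux} it is finite in each arena. Our separation occurs in one finite arena, which is impossible without chance. Kozachinskiy also asked for deterministic separations that are prefix-independent, or in which both players have constant general memory. Our condition has both features in the stochastic setting, but we do not address those deterministic questions.

For memory in infinite deterministic arenas, see~\cite{BRV,CO1,CO2}. The transfer of memory bounds from MDPs to two-player stochastic games is studied in~\cite{BORV,DM}. Main and Randour~\cite{MR} compare the ways in which finite-memory strategies can use randomness. Our lower bounds for randomized strategies allow all of them at once.

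Two questions remain open. The example $\mathcal{E}$ uses the exact probability $1/2$ on its heavy loops. Can a separation like ours occur in an MDP for an open set of transition probabilities? And is there a characterization of the conditions that have constant general memory in stochastic games?

\medskip

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:exact} states the theorems and outlines the arguments, and each later section proves one theorem.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $\Ex[X;A]$ for the expectation of $X$ times the indicator of an event $A$. A \emph{bottom component} of a finite Markov chain is a closed strongly connected set of states. Almost surely, the chain enters a bottom component and visits all its states infinitely often.

We use two standard facts. The first is the law of large numbers for martingales: if $X_1,X_2,\ldots$ are uniformly bounded and adapted to a filtration $(\mathcal{F}_n)$, then almost surely $\sum_{n\le N}(X_n-\Ex[X_n\mid\mathcal{F}_{n-1}])=o(N)$. The second is the conditional Borel--Cantelli lemma: if each attempt succeeds with conditional probability at least $p>0$, then almost surely infinitely many attempts give infinitely many successes.

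\subsection{Arenas}

\begin{definition}
An \textbf{arena} over a set of colors $C$ has a finite set of nodes $V=V_0\sqcup V_1$ and a finite set of edges $E$. An edge $e$ has a source $\source(e)\in V$, a target $\target(e)\in V$, a color $\col(e)\in C$ and a real probability $\pi(e)>0$. The edges leaving each node are partitioned into one or more \textbf{actions}, and the probabilities in each action sum to $1$.
\end{definition}

Parallel edges are allowed. An arena is an \emph{MDP} if $V_1=\varnothing$, and it is \emph{deterministic} if all actions are singletons. In~\cite{BORV}, all edges of an action have the same color. The examples in Theorems~\ref{thm:chromatic} and~\ref{thm:nobound} obey this restriction.

\subsection{Strategies and winning conditions}

A strategy of Player $i$ assigns to each finite path ending at a node $v\in V_i$ a probability distribution on the actions of $v$. It is \emph{pure} if it never randomizes, and \emph{positional} if it is pure and depends only on $v$. A starting node and two strategies define a probability measure on infinite paths.

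A winning condition is a Borel set $W\subseteq C^\omega$. Player 0 wins a play if its sequence of colors is in $W$, and Player 1 wins otherwise. The condition is \emph{prefix-independent} if $c\gamma\in W\iff\gamma\in W$ for all $c\in C$ and $\gamma\in C^\omega$. By the determinacy theorem of Martin~\cite{Martin} (see also~\cite{MS}), every node $v$ has a value
\[
\val(v)=\sup_\sigma\inf_\tau \Pr\nolimits_v^{\sigma,\tau}(W)=\inf_\tau\sup_\sigma \Pr\nolimits_v^{\sigma,\tau}(W),
\]
where $\sigma$ and $\tau$ range over the strategies of Players 0 and 1. A strategy is \emph{optimal from $v$} if it guarantees this value against every strategy of the opponent. It is \emph{optimal} if it is optimal from every node.

\subsection{Memory structures}

A \emph{$q$-state strategy} $S$ of Player $i$ has a set $M$ of $q$ states, an initial state $m_{init}$, an update function $\delta\colon M\times E\to M$, and an action $S(v,m)$ for each $v\in V_i$ and $m\in M$. Such a strategy is pure. It is \emph{chromatic} if $\delta(m,e)$ depends only on $m$ and $\col(e)$. To \emph{restart} a strategy means to set its state to $m_{init}$.

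In a \emph{randomized chromatic $q$-state strategy}, the initial state, the updates and the actions are drawn from probability distributions, with fresh randomness each time. The distribution of an update depends only on $(m,\col(e))$, and that of an action only on $(v,m)$. The opponent does not see the state. Chromatic $q$-state strategies are a special case.

\section{Exact Statements of the Results and Overviews of the Proofs}\label{sec:exact}

Let $C=\{a,0,1\}$, and call $0$ and $1$ \emph{digits}. A \emph{block} of length $k\ge1$ is a word $a^{k-1}b$, where $b$ is a digit. For $k,l\ge 1$, set
\[
\cost(k,l,0)=\frac{2^{k+l}\,l}{(k+l)^2},\qquad \cost(k,l,1)=\frac{2^{k+l}\,k}{(k+l)^2}.
\]

\begin{definition}
A sequence with infinitely many digits splits into blocks with lengths $k_1,k_2,\ldots$ and digits $b_1,b_2,\ldots$. Put $c_n=\cost(k_n,k_{n+1},b_{n+1})$. The \textbf{St.~Petersburg condition} $\SP$ consists of the sequences that have infinitely many digits and satisfy
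\[
\liminf_{N\to\infty}\frac{c_1+\dots+c_N}{N}<\infty .
\]
\end{definition}

This set is Borel. It is prefix-independent, since an extra first letter only changes the first cost or adds one more cost in front.

\begin{theorem}\label{thm:general}
In every arena over $\{a,0,1\}$ with the condition $\SP$, Player 0 has an optimal $2$-state strategy and Player 1 has an optimal $3$-state strategy.
\end{theorem}

\begin{proof}[Proof sketch]
We study auxiliary games that last for one block, in which the payment is multiplied by $2-2t$ at each step. They have positional strategies that are optimal for all small $t$, and their finite values grow as integer powers of $1/t$. So there is a gap between consecutive rates of growth. The function $\cost$ is chosen so that the boundary between finite and infinite expected cost lies in this gap.

The bit of Player 0 records a promise to make the current block cheap and to end it with the digit 0. A greatest fixed point gives the nodes from which such promises can be made and kept forever. If there are no such nodes, Player 1 wins almost surely by combining the strategies from all stages of the fixed-point iteration. He does not have to store the stage, because he can read a suitable one from the current node. A standard argument with value classes then gives optimal strategies.
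\end{proof}

\begin{theorem}\label{thm:chromatic}
In the MDP $\mathcal{E}$ with the condition $\SP$, every node has value $1$. From every node, every randomized chromatic strategy with finitely many states wins with probability $0$.
\end{theorem}

\begin{proof}[Proof sketch]
For a chromatic strategy, the probability of the digit 1 is an inner product of a vector depending on $k$ and a vector depending on $l$. These vectors range over bounded sets of a fixed finite dimension, so averaged limits in $k$ and in $l$ commute. A finite expected cost would force one iterated limit to be 0 and the other to be 1.
\end{proof}

\begin{corollary}
There is a prefix-independent Borel condition over three colors for which both players have pure optimal strategies with at most $3$ states in all finite stochastic arenas, while in some finite MDP no randomized chromatic finite-memory strategy is $\varepsilon$-optimal for any $\varepsilon<1$.
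\end{corollary}

The next two theorems concern $\omega$-regular conditions. In the first one, the arena and the general strategy are fixed, and only the condition varies.

\begin{theorem}\label{thm:nobound}
\textup{(a)} There are an arena with $6$ nodes, a node $u$ and a $2$-state strategy $S$ of Player 0 with the following property. For every $Q$ there is an $\omega$-regular condition for which $S$ wins almost surely from $u$, but no randomized chromatic $Q$-state strategy does.

\textup{(b)} The same holds in an MDP with $4$ nodes if the chromatic strategies are required to be pure.
\end{theorem}

\begin{theorem}\label{thm:mdp}
\textup{(a)} Let $S_1$ be a $q$-state strategy in an MDP with $n$ nodes, and let $U$ be a set of nodes. There is a randomized chromatic $(2q+1)^n$-state strategy $S_2$ such that, for every $\omega$-regular condition, if $S_1$ is optimal from all nodes of $U$, then so is $S_2$.

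\textup{(b)} For all $n,q\ge1$ there are an MDP with $n+3$ nodes, a node $u$ and an $\omega$-regular condition such that some $q$-state strategy is optimal from $u$, but no randomized chromatic strategy with fewer than $q^n$ states is.
\end{theorem}

\begin{proof}[Proof sketch of (a)]
As in~\cite{Koz1}, the strategy $S_2$ stores at most one possible state of $S_1$ for each node. We break ties at random, so that $S_2$ imitates $S_1$ for arbitrarily long stretches. One extra bit per node ensures that the colors eventually follow a single bottom component of the Markov chain of $S_1$. These two properties determine the states that a finite automaton visits infinitely often.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}

A \emph{dominion} of Player $i$ is a non-empty set $D$ of nodes, together with a strategy that, from every node of $D$, keeps all plays inside $D$ and wins almost surely. Subsections~\ref{sub:block}--\ref{sub:one} prove the following lemma, and Subsection~\ref{sub:opt} derives the theorem from it.

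\begin{lemma}\label{lem:dichotomy}
In every arena, either Player 0 has a dominion with a $2$-state strategy, or Player 1 has a $3$-state strategy that wins almost surely from every node.
\end{lemma}

\subsection{Games that last for one block}\label{sub:block}

An edge is \emph{closing} if its color is a digit. A \emph{tariff} is a function $\rho$ from closing edges to $\{0,1,\infty\}$. Let $t\in(0,1/2)$ and $\theta=2-2t$. If the first closing edge of a play is $e$, and it is the $k$th edge, then Player 0 pays Player 1 the amount
\[
X_t=\theta^k\,t^{-\rho(e)},
\]
where $t^{-\infty}=\infty$. If there is no closing edge, then $X_t=\infty$.

\begin{lemma}\label{lem:block}
For every arena and tariff there are a function $d\colon V\to\{0,1,2,\ldots\}\cup\{\infty\}$, positional strategies $\sigma,\tau$ of Players 0 and 1, and constants $K>0$, $t_0\in(0,1/2)$ with the following property. For every $t\le t_0$ and every starting node $v$, the strategy $\sigma$ guarantees $\Ex X_t\le Kt^{-d(v)}$, and $\tau$ guarantees $\Ex X_t\ge K^{-1}t^{-d(v)}$.
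\end{lemma}

The proof combines strategy improvement in the presence of infinite values, as in~\cite{EWY}, with Blackwell's rational-function argument~\cite{Blackwell}. Related growth rates appear in~\cite{Zijm}.

\begin{proof}
First fix $t$. For $f\in[1,\infty]^V$, put $\widehat f(e)=f(\target(e))$ if $\col(e)=a$, and $\widehat f(e)=t^{-\rho(e)}$ if $e$ is closing. For an action $\alpha$, put $f[\alpha]=\theta\sum_{e\in\alpha}\pi(e)\widehat f(e)$. Given a positional strategy $\tau$ of Player 1, define
\[
(T^\tau f)(v)=\begin{cases}\min_{\alpha\text{ at }v} f[\alpha]& v\in V_0,\\ f[\tau(v)]& v\in V_1.\end{cases}
\]
This operator is monotone, commutes with increasing limits, and satisfies $T^\tau(\lambda f)\le\lambda T^\tau f$ for real $\lambda\ge1$. The vectors $(T^\tau)^j\mathbf{1}$ increase to a fixed point $f^\tau$, which is the least $f\in[1,\infty]^V$ with $T^\tau f\le f$.

Let $X_t^{(j)}$ equal $X_t$ if a closing edge occurs in the first $j$ steps, and $\theta^j$ otherwise. These variables increase to $X_t$. By backward induction, $(T^\tau)^j\mathbf 1$ is the least expectation of $X_t^{(j)}$ against $\tau$. So $\tau$ guarantees at least $f^\tau$.

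Choose $\tau$ so that $f=f^\tau$ is maximal in the coordinatewise order. We claim that $f[\alpha]\le f(w)$ for every action $\alpha$ at every $w\in V_1$. Suppose that $f(w)<f[\alpha]$. Let $\tau'$ be $\tau$ with $\alpha$ played at $w$, let $g=f^{\tau'}$, and let $\lambda=\max\{1,f(w)/g(w)\}$. The vector $h=\min\{f,\lambda g\}$ satisfies $T^\tau h\le h$. Outside $w$ this holds because $T^\tau$ and $T^{\tau'}$ agree there, and at $w$ it holds because $h(w)=f(w)$. Hence $f\le h\le\lambda g$, and
\[
f(w)<f[\alpha]\le\lambda g[\alpha]=\lambda g(w).
\]
This is impossible if $\lambda>1$. So $\lambda=1$, which gives $g\ge f$ and $g(w)>f(w)$, contrary to maximality.

Let $\sigma$ choose an action minimizing $f[\alpha]$ at each node of $V_0$. By the claim and induction on $j$, it guarantees $\Ex X_t^{(j)}\le f(v)$, and hence $\Ex X_t\le f(v)$. Thus for each fixed $t$ there is a positional pair that is optimal from all nodes.

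Now let $t$ vary. For a fixed positional pair and starting node, $\Ex X_t$ is either always infinite or has the form $A(\theta)+B(\theta)/t$, where $A$ and $B$ are rational power series with non-negative coefficients. So it is either infinite for all small $t$ or a rational function of $t$. There are finitely many such functions, so their mutual order is constant on some interval $(0,t_0]$.

Take a positional pair that is optimal at $t_0$. For $t\le t_0$, neither player has a profitable positional deviation. A positional strategy always has a positional best response, by the first part applied to the arena in which this strategy is fixed. So the pair is optimal for all $t\le t_0$. Its value at $v$ is infinite, or is a rational function that is at least 1. In the latter case it is $\Theta(t^{-d(v)})$ for an integer $d(v)\ge0$.
\end{proof}

We call $d(v)$ the \emph{order} of $v$ under $\rho$. Increasing the tariff cannot decrease an order. We will also use the following property:
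\begin{itemize}
\item[$(\ast)$] Let $e$ be an edge that can be played from $v$ when Player 0 follows $\sigma$. If $\col(e)=a$, then $d(\target(e))\le d(v)$. If $e$ is closing, then $\rho(e)\le d(v)$.
\end{itemize}
Indeed, Player 1 can make $e$ occur with probability $\pi(e)$ and follow $\tau$ afterwards.

For $Z\subseteq V$ we define two tariffs and two sets, in this order:
\begin{align*}
\beta_Z(e)&=\begin{cases}\infty&\target(e)\notin Z,\\ \col(e)&\text{otherwise},\end{cases}
& B(Z)&=\{v: v\text{ has order }0\text{ under }\beta_Z\},\\[1mm]
\varphi_Z(e)&=\begin{cases}\infty&\target(e)\notin Z,\\ 0&\col(e)=1,\ \target(e)\in Z\cap B(Z),\\ 1&\text{otherwise},\end{cases}
& F(Z)&=\{v: v\text{ has order}\le 1\text{ under }\varphi_Z\}.
\end{align*}
When $Z$ shrinks, both tariffs can only increase and both sets can only shrink. Since $\varphi_Z\le\beta_Z+1$, we have $B(Z)\subseteq F(Z)$. Put $Z_0=V$ and $Z_{i+1}=F(Z_i)$. This sequence decreases to a fixed point of $F$. The two alternatives of Lemma~\ref{lem:dichotomy} correspond to this fixed point being non-empty or empty.

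\subsection{The strategy of Player 0}

Suppose that $Z=F(Z)\ne\varnothing$. The strategy has two states, \emph{free} and \emph{bound}, and starts in the free state. The state changes only on closing edges.
\begin{itemize}
\item In the free state, Player 0 follows the strategy of Lemma~\ref{lem:block} for $\varphi_Z$. After a closing edge $e$, the state becomes bound if $\varphi_Z(e)=0$, and stays free otherwise.
\item In the bound state, Player 0 follows the strategy of Lemma~\ref{lem:block} for $\beta_Z$. After a closing edge, the state becomes free.
\end{itemize}
Start in $Z$. By $(\ast)$, the play stays in $Z$ during free blocks and in $B(Z)\subseteq Z$ during bound blocks, and every bound block ends with the digit 0. Every block ends almost surely, because $\Ex X_t$ is finite.

Let $K,t_0$ be valid for both tariffs. Fix a strategy of Player 1, condition on any history up to the start of a block, and let $k$ be the length of this block. We claim that
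\begin{align}
\Ex[2^k;\ \text{the next block is free}]&\le K &&\text{in both states},\label{eq:1}\\
\Ex\big[p\,2^k/(p+k)^2\big]&\le 4K/t_0^2 &&\text{in the free state, for all integers }p\ge1,\label{eq:2}\\
\Ex[k\,2^k]&\le K^2 &&\text{in the bound state}.\label{eq:3}
\end{align}

For \eqref{eq:1}, we have $\Ex[\theta^k;\varphi_Z(e)=1]\le t\,\Ex X_t\le K$ in the free state, and $\Ex\,\theta^k\le K$ in the bound state. Let $t\to0$.

For \eqref{eq:2}, multiply the inequality $t\,\Ex[2^k(1-t)^k]\le K$ by $p(1-t)^p$ and integrate over $(0,t_0)$. The right-hand side becomes at most $K$. On the left, with $N=p+k$, use
\[
\int_0^{t_0}t(1-t)^N\,dt\ \ge\ \int_0^{t_0/N}\frac t2\,dt\ =\ \frac{t_0^2}{4N^2}.
\]

For \eqref{eq:3}, note that the bound $\Ex\,2^k\le K$ holds from every node visited during a bound block. So $\Ex[2^k;k>j]\le K2^j\Pr(k>j)$ for all $j\ge0$. Summing over $j$ gives $\Ex[k2^k]\le K\,\Ex[2^k-1]\le K^2$.

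Now consider a cost $c_n=\cost(k,l,b)$, determined by two consecutive blocks. If the second block is bound, then the first is free and $b=0$. Hence
\[
c_n\le \frac{2^k}{(1+k)^2}\cdot l\,2^l.
\]
By \eqref{eq:3} and by \eqref{eq:2} with $p=1$, this case contributes a bounded amount to $\Ex c_n$.

If the second block is free, condition on the history up to its start. When $b=0$, we have $c_n\le2^k2^l$ and the following block is free, so \eqref{eq:1} applies. When $b=1$, we apply \eqref{eq:2} with $p=k$. So the conditional expectation of $c_n$ is at most $(K+4K/t_0^2)\,2^k$. By \eqref{eq:1} for the first block, this case also contributes a bounded amount.

Thus $\sup_n\Ex c_n<\infty$. By Fatou's lemma, $\liminf_N(c_1+\dots+c_N)/N$ has finite expectation, so it is almost surely finite. Hence $Z$ is a dominion of Player 0.

\subsection{The strategy of Player 1}\label{sub:one}

Suppose now that $Z_r=\varnothing$ for some $r$. The strategy has states $1,2,3$ and starts in state 1. To each state $s$ we attach tariffs $\rho^s_0\le\dots\le\rho^s_r$ and a desired order $j_s$:
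\[
\rho^1_i=\rho^2_i=\varphi_{Z_i},\qquad \rho^3_i=\beta_{Z_i},\qquad j_1=2,\qquad j_2=j_3=1 .
\]
Let $d^s_i$ and $\tau^s_i$ be the order function and the strategy of Player 1 given by Lemma~\ref{lem:block} for $\rho_i^s$. Define
\[
\lev(v,s)=\min\{i: d^s_i(v)\ge j_s\}.
\]
The minimum exists, since all orders are infinite for $i=r$. Note that $\lev(v,1)=i$ if and only if $v\in Z_i\setminus Z_{i+1}$.

Suppose that the play is at $v$ in state $s$, and let $i=\lev(v,s)$. If $v\in V_1$, Player 1 plays $\tau^s_i(v)$. After an edge $e$ from $v$ to $w$, the state is updated as follows.
\begin{itemize}
\item If $\col(e)=a$, the state does not change, with one exception: state 1 turns into state 2 if $\lev(w,1)>i$.
\item If $e$ is closing, the new state is 3 if $s\ne3$ and $w\in Z_i$. Otherwise it is 1.
\end{itemize}

Fixing this strategy gives an arena $\mathcal{B}$ on the pairs $(v,s)$, in which only Player 0 has choices. We define tariffs $\psi_i$ in $\mathcal{B}$. For a closing edge from $(v,s)$ to $(w,s')$ with digit $b$, use the first line that applies:
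\[
\psi_i=\begin{cases}
\infty& s'=1\text{ and }w\notin Z_i,\\
1& s=3\text{ and }b=1,\\
1& s'=3,\text{ and }b=0\text{ or }w\notin B(Z_i),\\
0&\text{otherwise}.
\end{cases}
\]
We have $\psi_0\le\psi_1\le\cdots$. By the update rule, $\psi_i$ coincides with $\rho^s_i$ on the closing edges that leave a pair $(v,s)$ of level exactly $i$. Let $\widehat d_i$ be the order function of $\psi_i$ in $\mathcal{B}$. The next lemma says that the three states achieve the desired orders for all $i$ at once.

\begin{lemma}\label{lem:glue}
If $\lev(v,s)\le i$, then $\widehat d_i(v,s)\ge j_s$.
\end{lemma}

\begin{proof}
We use induction on $i$, and for each $i$ we treat $s=2,3$ before $s=1$. If $\lev(v,s)<i$, the claim follows from the induction hypothesis and $\psi_{i-1}\le\psi_i$. So let $\lev(v,s)=i$, and assume that $\widehat d_i(v,s)<j_s$.

Let $\sigma$ be the strategy of Player 0 given by Lemma~\ref{lem:block} for $\psi_i$ in $\mathcal{B}$, and follow it from $(v,s)$. An \emph{exit} is the first pair $(w,s')$, reached before any closing edge, such that $\lev(w,s)\ne i$. Until an exit, the state is $s$ and the level is $i$. We claim that every possible exit satisfies
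\begin{equation}\label{eq:exit}
d^s_i(w)\le\widehat d_i(w,s').
\end{equation}
By $(\ast)$, we have $\widehat d_i(w,s')<j_s$. If $\lev(w,s)<i$, then $s'=s$, and this contradicts the case already proved. So $\lev(w,s)>i$, which means $d^s_i(w)<j_s$. If $d_i^s(w)=0$, then \eqref{eq:exit} is trivial. Otherwise $s=1$, $s'=2$ and $d^2_i(w)=d^1_i(w)=1$. Then $\lev(w,2)\le i$, and the lemma for state 2 gives $\widehat d_i(w,2)\ge1$. This proves \eqref{eq:exit}.

Now let Player 0 play from $v$ against $\tau^s_i$ in the original arena, with the tariff $\rho^s_i$. She copies $\sigma$ until an exit, and then uses her strategy from Lemma~\ref{lem:block} for $\rho^s_i$. Up to an exit, this play and the play in $\mathcal{B}$ have the same distribution and the same tariffs. Given an exit $(w,s')$ at step $n$, her expected payment is $\theta^n\,O(t^{-d^s_i(w)})$, while in $\mathcal{B}$ it is $\theta^n\,\Omega(t^{-\widehat d_i(w,s')})$. The implied constants depend neither on $n$ nor on the exit. By \eqref{eq:exit}, her total expected payment is at most a constant times that in $\mathcal{B}$, so it is $O(t^{-\widehat d_i(v,s)})$. But $\tau^s_i$ guarantees $\Omega(t^{-j_s})$ from $v$, a contradiction.
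\end{proof}

We cut the play into \emph{rounds}. A round ends at each closing edge that leads to state 1, so it has one or two blocks. Its \emph{level} is the level of its first pair $(v,1)$. Let the first block have length $k$ and digit $b$, and let the second block, if there is one, have length $l$ and digit $b'$. The \emph{weight} of the round is
\[
Y=\frac{2^k}{k^2}+\mathbf{1}_{\{b=0\}}\frac{2^k}{k}+\mathbf{1}_{\{\text{two blocks}\}}\cost(k,l,b').
\]
A round that never ends has weight $\infty$.

\begin{lemma}\label{lem:round}
If Player 0 plays a round of level $i$ so that it almost surely ends at a node of $Z_i$, then $\Ex Y=\infty$.
\end{lemma}

\begin{proof}
By the assumption, $\psi_i$ is almost surely finite on the closing edges of the round. Let $R\in\{0,1\}$ be its value on the first one. Let $K,t_0$ be given by Lemma~\ref{lem:block} for $\psi_i$. We first show that for some constant $\varepsilon>0$,
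\begin{equation}\label{eq:first}
\Ex[Y\mid\text{the edges of the first block}]\ \ge\ \varepsilon\,2^kk^{R-2}.
\end{equation}
If $R=0$ or $b=0$, this follows from the first two terms of $Y$. Otherwise, the first block ends at a pair $(w,3)$ with $w\notin B(Z_i)$, so $\lev(w,3)\le i$. Lemma~\ref{lem:glue} gives, conditionally on the first block,
\[
\Ex[\theta^l\,t^{-b'}]\ge\frac1{Kt}\qquad\text{for all }t\le t_0 .
\]
Take $t=t_0/k$, and let $K'=t_0^{-1}\sup_{x\ge0}(1+x)^2e^{-t_0x}$. Then
\[
\theta^l\,t^{-b'}\ \le\ \frac{2^l\,e^{-t_0l/k}\,k^{b'}}{t_0}\ \le\ K'\,\frac{2^l\,k^{b'}}{(1+l/k)^2}\ \le\ K'\,\frac{k^2}{2^k}\,\cost(k,l,b').
\]
So the conditional expectation of $\cost(k,l,b')$ is at least $2^k/(KK't_0k)$, which proves \eqref{eq:first}.

Let $X_t=\theta^kt^{-R}$ be the payment for the first block. We have
\[
\int_0^{t_0}tX_t\,dt\ \le\ 2^k\int_0^\infty t^{1-R}e^{-tk}\,dt\ =\ 2^kk^{R-2}.
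\]
By Lemma~\ref{lem:glue} for state 1, $\Ex X_t\ge K^{-1}t^{-2}$. Therefore
\[
\Ex Y\ \ge\ \varepsilon\int_0^{t_0}t\,\Ex X_t\,dt\ \ge\ \frac{\varepsilon}{K}\int_0^{t_0}\frac{dt}{t}\ =\ \infty.\qedhere
\]
\end{proof}

Player 0 may change her behavior from round to round, so we need a uniform version of this lemma. For a round of level $i$, let $Y'=Y$ if the round ends in $Z_i$, and $Y'=\infty$ otherwise. By Lemma~\ref{lem:round}, $\Ex Y'=\infty$ for every strategy of Player 0.

A round with $n$ edges has weight at least $2^n/n^2$. So for each $L$, the variable $\min\{Y',L\}$ depends on a bounded number of initial edges. Its expectation is therefore continuous on the space of strategies of Player 0, which is compact as a product of simplices. For a fixed $H$, the open sets of strategies with $\Ex\min\{Y',L\}>H$ increase with $L$ and cover this space. Hence there is $L_H$ such that
\[
\Ex\min\{Y',L_H\}>H
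\]
for all strategies and all starting nodes.

Now fix a strategy of Player 0 for the whole game. If some round never ends, there are finitely many digits and Player 1 wins. Otherwise, let $Y_n$ and $Y_n'$ refer to the $n$th round, and let $I_i(N)$ be the set of rounds of level $i$ among the first $N$. By the law of large numbers for martingales, almost every such play satisfies, for all $i$ and all integers $H$,
\begin{equation}\label{eq:lln}
\sum_{n\in I_i(N)}\min\{Y'_n,L_H\}\ \ge\ H\,|I_i(N)|-o(N).
\end{equation}

We claim that \eqref{eq:lln} implies $(Y_1+\dots+Y_N)/N\to\infty$. If not, choose a subsequence of $N$'s along which these averages are bounded and each $|I_i(N)|/N$ has a limit $p_i$. Let $i$ be the least level with $p_i>0$. A round of level $i$ with $Y'\ne Y$ ends outside $Z_i$, so the next round has a smaller level. Along the subsequence there are only $o(N)$ such rounds. So \eqref{eq:lln} shows that the lower limit of the averages along the subsequence is at least $Hp_i$ for every $H$, a contradiction.

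It remains to compare weights with costs. We have $k+l\le k(1+l)$ and $2^l/(1+l)^2\ge4/9$ for all integers $k,l\ge1$. Hence
\[
\cost(k,l,b)\ge\frac49\cdot\frac{2^k}{k^2},\qquad \cost(l,k,0)\ge\frac49\cdot\frac{2^k}{k}.
\]
So a round that starts with block number $n\ge2$ has weight at most $4(c_{n-1}+c_n)$. It follows that $Y_2+\dots+Y_N\le8(c_1+\dots+c_{2N})$, and the average cost tends to infinity. Player 1 wins almost surely from every node. This completes the proof of Lemma~\ref{lem:dichotomy}.

\subsection{From dominions to optimal strategies}\label{sub:opt}

This step follows the method of attractors and value classes~\cite{CAH,GH}. We include it to check that no extra states are needed. Put $q_0=2$ and $q_1=3$.

We use the following observation twice. Suppose that a player follows an almost surely winning strategy of an auxiliary arena while the play uses actions common to both arenas, and restarts after every other action. Then the probability of losing with only finitely many restarts is 0. Indeed, there are countably many possible paths up to the last restart. After each of them, the probability of losing without another restart is at most the probability of losing in the auxiliary arena, against an opponent who copies the original one wherever possible.

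\begin{lemma}\label{lem:as}
Let $i\in\{0,1\}$. If Player $1-i$ has no dominion, then Player $i$ has a $q_i$-state strategy that wins almost surely from every node.
\end{lemma}

\begin{proof}
For $i=1$ this is Lemma~\ref{lem:dichotomy}. For $i=0$ we use induction on $|V|$. By Lemma~\ref{lem:dichotomy}, Player 0 has a dominion $D$ with a 2-state strategy. Start with $T=D$. Repeatedly add to $T$ a node of Player 0 if some action at it has an edge into $T$, or a node of Player 1 if all actions at it have such an edge. In the first case, record the action.

When this process stops, keep on $V\setminus T$ the actions that have no edge into $T$. Player 0 keeps all her actions, and each node of Player 1 keeps at least one. A dominion of Player 1 in this smaller arena would be a dominion in the original one. So, if $V\setminus T\ne\varnothing$, the induction hypothesis gives Player 0 an almost surely winning 2-state strategy there.

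Player 0 uses this strategy on $V\setminus T$, the recorded actions on $T\setminus D$, and the dominion strategy on $D$. The two strategies share the same two states and the same initial state. She restarts after each action at a node of $T\setminus D$ and after each discarded action. Each such action leads to $D$ within $|V|$ steps with probability bounded away from 0, and in $D$ there are no more restarts. So almost surely there are finitely many restarts, and Player 0 wins.
\end{proof}

We now construct an optimal strategy of Player 0 in an arena $\mathcal{A}$. For an action $\alpha$, let $\val(\alpha)=\sum_{e\in\alpha}\pi(e)\val(\target(e))$. By prefix-independence, $\val(v)$ is the maximum of $\val(\alpha)$ over the actions at $v$ if $v\in V_0$, and the minimum if $v\in V_1$. Call an action at $v$ \emph{flat} if all its edges lead to nodes of value $\val(v)$.

Build an arena $\mathcal{A}'$ on the nodes of positive value and a new node $\top$. The only edge from $\top$ is a loop of color 0, so Player 0 wins at $\top$. Keep the flat actions. Delete the actions of Player 0 with $\val(\alpha)<\val(v)$, and choose $\eta>0$ such that $\val(\alpha)\le\val(v)-\eta$ for all of them. Redirect all edges of the remaining actions to $\top$.

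Player 1 has no dominion in $\mathcal{A}'$. Suppose that he has one, and let $v$ belong to it. The dominion does not contain $\top$, so its plays use only flat actions. In $\mathcal{A}$, let Player 1 follow the dominion strategy from $v$ until Player 0 uses a deleted action, and play $(\eta/2)$-optimally afterwards. Player 0 then wins with probability at most $\max\{0,\val(v)-\eta/2\}<\val(v)$, a contradiction.

By Lemma~\ref{lem:as}, Player 0 has a 2-state strategy that wins almost surely from all nodes of $\mathcal{A}'$. She uses it in $\mathcal{A}$, restarts after every non-flat action, and plays fixed actions at nodes of value 0. Against any opponent, the value of the current node is a bounded submartingale. It converges almost surely and takes finitely many values, so it is eventually equal to a constant $\xi$. Each non-flat action changes it with probability bounded away from 0. Hence almost surely there are finitely many restarts, and Player 0 wins almost surely on the event $\xi>0$. Starting from $v$, she wins with probability at least
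\[
\Pr(\xi>0)\ \ge\ \Ex\,\xi\ \ge\ \val(v).
\]

For Player 1, exchange the roles of the players, replace $\val$ by $1-\val$, and give the loop at $\top$ the color $a$. The same argument gives an optimal 3-state strategy. Theorem~\ref{thm:general} is proved.

\section{Proof of Theorem \ref{thm:chromatic}}

In $\mathcal{E}$, the node $u$ is reached almost surely from every node, so we may start at $u$. A trip colored $0\,a^{k-1}1\,a^{l-1}b$, together with the first edge of the next trip, produces three costs:
\[
\cost(1,k,1)=\frac{2^{k+1}}{(k+1)^2},\qquad \cost(k,l,b),\qquad \cost(l,1,0)=\frac{2^{l+1}}{(l+1)^2}.
\]
The first and the third have finite expectation, for heavy and for light lengths.

Let Player 0 choose $b=0$ on the route through $x$, and $b=1$ on the route through $y$. On the first route, the expectation of the middle cost is
\[
\sum_{k,l\ge2}2^{1-k}\cdot3\cdot4^{1-l}\cdot\frac{2^{k+l}\,l}{(k+l)^2}=24\sum_{k,l\ge2}\frac{l\,2^{-l}}{(k+l)^2}<\infty .
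\]
The second route is symmetric. By Fatou's lemma, this strategy wins almost surely. So all values are 1.

Now fix a randomized chromatic strategy with a finite set of states $M$. We show that, from every state at the start of a trip, the middle cost has infinite expectation. Fix this state. Let $\mu_k\in[0,1]^M$ be the distribution of the state after reading $0a^{k-1}1$. Let $r_l\in[0,1]^M$ be the vector whose $m$th entry is the probability that the strategy, after reading $a^{l-1}$ from the state $m$, chooses the digit 1 at $w$. The path from $u$ to $w$ does not depend on the strategy, and the memory reads only its colors. So, given $k$, $l$ and the route, the probability of $b=1$ is $\langle\mu_k,r_l\rangle$.

Assume that the middle cost has finite expectation. Consider the terms with $b=1$ on the route through $x$, and those with $b=0$ on the route through $y$. They give
\[
\sum_{k\ge2}\frac{\langle\mu_k,r_l\rangle}{k}<\infty\quad\text{for each }l\ge 2,
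\qquad
\sum_{l\ge2}\frac{1-\langle\mu_k,r_l\rangle}{l}<\infty\quad\text{for each }k\ge 2 .
\]
Let $H_N=\sum_{j=2}^N1/j$. By compactness of $[0,1]^M$, the two sequences
\[
\frac1{H_N}\sum_{k=2}^N\frac{\mu_k}{k}\qquad\text{and}\qquad\frac1{H_N}\sum_{l=2}^N\frac{r_l}{l}
\]
have limit points $\mu$ and $r$. Since $H_N\to\infty$, the first family of inequalities gives $\langle\mu,r_l\rangle=0$ for all $l$, and hence $\langle\mu,r\rangle=0$. The second gives $\langle\mu_k,r\rangle=1$ for all $k$, and hence $\langle\mu,r\rangle=1$. This is a contradiction.

Since $M$ is finite, for every $H$ there is $L$ such that the middle cost, truncated at $L$, has expectation at least $H$ from every starting state. Apply the law of large numbers for martingales to the trips, with the states of the strategy included in the filtration. Almost surely, the lower limit of the average cost is at least $H/3$. This holds for every integer $H$, so the strategy wins with probability 0.

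\section{Proof of Theorem \ref{thm:nobound}}

\textbf{(a)} The colors are $\#,a,c,0,1$, and the nodes are $u,x_1,x_2,y_1,y_2,w$. At $u$, Player 1 chooses between $\#$-colored edges to $x_1$ and to $y_1$. The node $x_1$ has an $a$-colored loop and an $a$-colored edge to $x_2$. The node $x_2$ has a $c$-colored loop and a $c$-colored edge to $w$. The nodes $y_1,y_2$ are connected in the same way. At $x_1$ and $y_2$, Player 1 chooses the edge. At $x_2$ and $y_1$, the two edges form one action with equal probabilities. At $w$, Player 0 chooses between edges to $u$ colored 0 and 1.

A trip from $u$ to $u$ is colored $\#a^kc^lb$ with $k,l\ge1$. On the $x$-route, Player 1 chooses $k$ and chance chooses $l$. On the $y$-route, chance chooses $k$ and Player 1 chooses $l$. The strategy $S$ answers 1 after the $x$-route and 0 after the $y$-route.

Given $Q$, let $N=2^{Q^2}$. The winning condition is the conjunction of two $\omega$-regular requirements:
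\begin{itemize}
\item if $0$ occurs infinitely often, then so does the factor $\#a^Nc$;
\item if $1$ occurs infinitely often, then so does one of the factors $ac^N0$, $ac^N1$.
\end{itemize}
If $S$ answers 0 infinitely often, then chance draws $k$ infinitely often, and almost surely $k=N$ infinitely often. The digit 1 is handled in the same way. So $S$ wins almost surely.

Fix a randomized chromatic $Q$-state strategy, and let $A$ be its stochastic update matrix for the color $a$. The support of $A^j$ determines the support of $A^{j+1}$, and there are at most $N$ supports. So $A^N$ has the same support as $A^{N'}$ for some $N'>N$. The same is true for the color $c$.

Consider two strategies of Player 1. The strategy $\tau_x$ always takes the $x$-route and draws $k$ independently from a fixed distribution supported on all positive integers except $N$. The strategy $\tau_y$ always takes the $y$-route and draws $l$ in this way. Under each of them, the states at the visits to $u$ form a finite Markov chain, whose transitions we label by the digits played. By the previous paragraph, omitting the length $N$ removes no labeled transition. So the two chains have the same labeled graph and the same initial distribution.

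Take a reachable bottom component and a digit $b$ on one of its transitions. Under both $\tau_x$ and $\tau_y$, the digit $b$ occurs infinitely often with positive probability. If $b=0$, these plays are losing against $\tau_x$. If $b=1$, they are losing against $\tau_y$.

\medskip
\noindent\textbf{(b)} From $u$, the play moves to $x$ or $y$ with equal probabilities, and then to $w$. All these edges have color $a$. At $w$, Player 0 chooses between edges to $u$ colored 0 and 1. The strategy $S$ answers 0 after $x$ and 1 after $y$, so its digits are independent and uniform.

The condition requires that the sequence of digits contain the factor $01^Q0$ infinitely often. The strategy $S$ wins almost surely. For a pure chromatic $Q$-state strategy, the state at $u$ determines the next digit and the state at the next visit to $u$. So its digits are eventually periodic with period at most $Q$. If the periodic part contains $1^Q$, then it contains no 0. Hence the strategy loses.

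\section{Proof of Theorem \ref{thm:mdp}}

\textbf{(a)} Let $S_1$ have states $M$, initial state $m_{init}$ and update function $\delta$. It defines a Markov chain on the \emph{pairs} $(v,m)\in V\times M$, where an edge $e\in S_1(v,m)$ leads from $(v,m)$ to $(\target(e),\delta(m,e))$. Let $G_1,\ldots,G_r$ be the bottom components of this chain. The \emph{rank} of a pair is $j$ if it lies in $G_j$, and 0 if it lies in none of them.

A state of $S_2$ places at most one \emph{token} on each node $v$. A token is a pair $(v,m)$ marked \emph{old} or \emph{new}. This gives $(2q+1)^n$ states. The \emph{priority} of a token is its rank followed by its mark, compared lexicographically, with old above new. Initially there is a new token $(u,m_{init})$ on each $u\in U$. At a node with a token $(v,m)$, the strategy $S_2$ plays $S_1(v,m)$. At other nodes it plays arbitrarily.

On reading a color $c$, the tokens are replaced in two steps.
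\begin{enumerate}
\item A \emph{candidate} for a node $w$ is a token $(v,m)$ together with an edge $e\in S_1(v,m)$ of color $c$ and target $w$. If there is no candidate, $w$ gets no token. Otherwise, choose uniformly at random among the candidates whose token has the highest priority. The node $w$ gets the token $(w,\delta(m,e))$, which inherits the mark of its \emph{parent} $(v,m)$.
\item For each $j\ge1$, if no token of rank $j$ is now old, mark all tokens of rank $j$ old. We call this a \emph{$j$-breakpoint}.
\end{enumerate}
Without priorities and marks, this is the construction of~\cite{Koz1}. The second step is the breakpoint technique of Miyano and Hayashi~\cite{MH}.

Start in $u\in U$. Tokens of rank 0 are never old, so a token has at least the priority of its parent. Three invariants follow by induction. Every token is the endpoint of a play of $S_1$ from $U$ with the same colors as the actual play. The current node always has a token, called the \emph{current token}, because the edge actually played gives a candidate. For the same reason, the priority of the current token never decreases.

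Let $W$ be an $\omega$-regular condition for which $S_1$ is optimal from $U$, and fix a deterministic Muller automaton for $W$. Let $\val(v,p)$ be the value of $v$ for the language accepted from the automaton state $p$. The strategy $S_1$ and the automaton define a Markov chain on \emph{triples} $(v,m,p)$. If a triple is reachable from $U$, then the probability of acceptance from it equals $\val(v,p)$. Otherwise $S_1$ could be improved after a history of positive probability.

Under $S_2$, the current token and the automaton state form the \emph{current triple}. By the first invariant, this triple is reachable from $U$ under $S_1$. Since $S_2$ plays the action of $S_1$ at it, the quantity $\val(v,p)$ is a martingale under $S_2$.

The current node, the state of $S_2$ and the automaton state also form a finite Markov chain. Let $H$ be a reachable bottom component of it. The martingale is constant on $H$. We will show that this constant is the probability of acceptance given that the play enters $H$. Taking expectations then shows that $S_2$ achieves the value from $u$.

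The priority of the current token is constant on $H$. So the candidate given by the actual edge always has the highest priority, and it is chosen with positive probability. Consequently, every path of the triple chain that starts at the current triple of a state of $H$ can be followed by the current triple inside $H$. In particular, the current triples of $H$ include a whole bottom component $T$ of the triple chain. It projects onto some $G_j$, so the current token has rank $j$ throughout $H$.

On $T$, the quantity $\val(v,p)$ is 1 if the automaton states of $T$ form an accepting set, and 0 otherwise. All these automaton states occur in $H$. It therefore suffices to prove that no other automaton state occurs in $H$.

First, no $j$-breakpoint occurs inside $H$. After such a breakpoint the current token would be old, so it would be old throughout $H$. Its parent would then always be an old token of rank $j$, so it would already be old after step 1. This excludes a $j$-breakpoint.

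Let $L$ be the set of color words of finite paths in $G_j$. After every transition inside $H$ there is an old token of rank $j$, and every such token has an old parent of rank $j$. Tracing parents back, we see that the color word of every finite path inside $H$ belongs to $L$.

For $x\in L$, let $I(x)$ be the non-empty set of pairs in $G_j$ at which a path colored $x$ starts. Choose $x\in L$ with the smallest $|I(x)|$. Since $I(xy)\subseteq I(x)$, we have $I(xy)=I(x)$ whenever $xy\in L$. Take $(v,m)\in I(x)$, a triple $(v,m,p)\in T$, and a state of $H$ with this current triple. From this state, follow a path colored $x$ inside $H$, and continue to an arbitrary state of $H$ along a path colored $y$. Then $xy\in L$, so $(v,m)\in I(xy)$. Thus $T$ contains a path colored $xy$ from $(v,m,p)$. The automaton is deterministic, so the automaton state that we reached in $H$ occurs in $T$. This proves (a).

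\medskip
\noindent\textbf{(b)} We use the following result~\cite[Theorem 5]{Koz1}. For all $n,q\ge1$ there are a deterministic arena with $n+3$ nodes, a node $u$ and a $q$-state strategy $S_1$ of Player 0 with this property. Let $W$ be the set of color sequences of infinite plays from $u$ that are consistent with $S_1$. Then every pure chromatic finite-memory strategy, all of whose plays from $u$ have colors in $W$, has at least $q^n$ states.

Turn this arena into an MDP by merging the edges from each node of Player 1 into one action with the uniform distribution. The set $W$ consists of the labels of infinite paths from a node of a finite graph, so it is closed and $\omega$-regular. The strategy $S_1$ wins from $u$ with probability 1.

Suppose that a randomized chromatic $Q$-state strategy does the same. Fix one outcome in the support of each of its distributions. This gives a pure chromatic $Q$-state strategy, each finite play of which has positive probability under the randomized one. Since $W$ is closed, all infinite plays of the pure strategy from $u$ have colors in $W$. Hence $Q\ge q^n$.

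\end{document}
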